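# Quagga: When Graph Sparsification Meets Personalized PageRank in Total Variation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph learning systems such as Zebra average features with personalized PageRank (PPR) weights or their temporal version, T-PPR. A substitute for these weights is accurate for all bounded features only if it is close in total variation from every source. Spectral sparsifiers do not ensure this. We prove a transfer theorem that turns piecewise spectral error, together with a row condition, into total variation error. The loss does not depend on the length of the walk.

We use it to determine how far PPR can be compressed. For termination probability $\alpha\le1/2$, every simple undirected graph with $n$ nodes and $m$ edges has a reweighted subgraph with $\tilde O((n+\alpha m)/\varepsilon^2)$ edges that preserves every PPR vector within $\varepsilon$. If $\alpha\le\varepsilon^2/\mathrm{polylog}\,n$, then $\tilde O((n+\min\{\alpha m,\sqrt\alpha\,n^{3/2}\})/\varepsilon^2)$ edges suffice. For constant $\varepsilon\le1/20$, this second bound is optimal among all representations, up to polylogarithmic factors.

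For weighted directed graphs, we replace the PPR walk by a walk of $\tilde O(1/\varepsilon^2)$ expected steps on $m+\tilde O(n/\varepsilon^2)$ transitions. Consequently, allowing auxiliary nodes and error $\varepsilon$, every static PPR is the T-PPR of a stream of $\tilde O(m/\varepsilon^2+n/\varepsilon^4)$ interactions.

## 1 INTRODUCTION

Diffusion-based graph neural networks replace recursive message passing with a single weighted average. On static graphs the weights are usually PPR values [6]. Li, Shen, Chen, and Yuan [16] carried this idea to dynamic graphs. They defined T-PPR and used the acyclicity of temporal walks to maintain its largest entries in one scan. Their comparison of the two metrics lists cycles as a basic feature of PPR that T-PPR lacks.

Keeping the top $k$ weights is accurate only when those weights carry most of the mass. Long walks can spread over many nodes, so that every weight is small and entrywise additive guarantees say little. The error that controls all bounded features at once is total variation. Storing a vector of that accuracy for each source can take quadratic space.

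This leads to the question that we study: *which part of a graph is needed to reproduce the diffusion from every node, and does that part need cycles or long walks?*

Our key observation is that a walk crosses few informative edges. Call an edge *long* if the PPR vectors of its endpoints differ noticeably, and *short* otherwise. Crossing a long edge reveals information about the final node, and there are only $\log_2 n$ bits to reveal. We show that short edges can be sampled.

There are two challenges. **First**, a walk may cross very many short edges, so their errors cannot be added one by one. Spectral bounds avoid this, but lose a polynomial factor for a walk started at one node. We overcome the loss by applying them to the square root of the walk's density. **Second**, a dense graph may have too many long edges. We show that the stopping location inside a large expander is almost independent of the source, and that a simple graph decomposes with few large expanders.

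Our contributions are the following.

- We prove a transfer theorem for general absorbing Markov chains (Theorem 2).
- We present Quagga, a sparsifier for simple undirected graphs with the bounds stated above (Theorem 6). One subgraph serves all smaller termination probabilities. The method also preserves heat kernels at large times (Corollary 7).
- We prove a matching lower bound of $\Omega(n+\min\{\alpha m,\sqrt\alpha\,n^{3/2}\})$ bits for error $1/20$ (Theorem 12).
- For directed graphs and fixed accuracy, we shorten walks to polylogarithmic length in nearly linear time (Theorem 9). This expresses PPR approximately as T-PPR (Theorem 10) and gives sampling indexes for both (Corollary 11).

The results are asymptotic, and their logarithmic factors are large. We report no experiments.

Section 2 gives the background and Section 3 the transfer theorem. Sections 4 and 5 treat undirected and directed graphs. Section 6 proves the lower bound, Section 7 discusses related work, and Section 8 concludes.

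## 2 BACKGROUND

Throughout, $0<\varepsilon\le1/2$, and "w.h.p." means with probability at least $1-\delta$. The notation $\tilde O$ hides powers of $\log(n/(\alpha\varepsilon\delta))$. Running times count arithmetic operations.

### 2.1 PPR and T-PPR

**Definition 1 (PPR).** Let $W$ be the random walk matrix of a graph in which every node has an outgoing edge. The PPR vector $\pi_x$ is row $x$ of $\Pi_\alpha=\alpha(I-(1-\alpha)W)^{-1}$.

**Definition 2 (T-PPR [16]).** A stream consists of directed interactions $(i,j,\tau)$, where $\tau$ is a time. A walk at the temporal node $(i,t)$ stops with probability $\alpha$. Otherwise it picks an interaction $(i,j,\tau)$ with $\tau<t$ and moves to $(j,\tau)$. The $r$-th most recent such interaction has probability proportional to $\beta^r$. If there is none, the walk ends at a dummy node. T-PPR is the law of the final position.

We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. This equals the maximum of $|\sum_o(p(o)-p'(o))w_o|$ over vectors $w$ with entries in $[0,1]$.

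### 2.2 Absorbing Chains

A *chain* has finite sets $V$ of states and $O$ of outcomes. It moves between states according to a matrix $P$, and from states to outcomes according to a matrix $R$. We require that it reaches an outcome almost surely.

The matrix $N=(I-P)^{-1}$ counts expected visits. Row $\pi_x$ of $\Pi=NR$ is the law of the outcome from $x$. An *$\alpha$-chain* is absorbed with probability at least $\alpha$ at each step. PPR is the $\alpha$-chain with $P=(1-\alpha)W$ and $R=\alpha I$.

We often use the following **coupling bound**. If some transition mass is redirected, then $\pi_x$ moves in total variation by at most the expected number of uses of that mass from $x$.

### 2.3 Tools

For weights $\nu\ge0$, put $\|u\|_\nu^2=\sum_z\nu(z)u_z^2$ and $\mathrm{Var}_\nu(u)=\min_c\|u-c\|_\nu^2$.

**Fact A (Solvers [7, 9]).** Suppose a chain has $m$ transitions and expected absorption time at most $T$ from every state. Then $Nb$ or $b^\top N$ can be computed w.h.p. with entrywise error $\eta\|b\|_\infty$ in time $m\,\mathrm{polylog}(mT/(\eta\delta))$.

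**Fact B (Length tests).** For $\sigma\in[0,1]^O$, let
$$\rho(z,y)=\sum_o\sigma_o|\pi_z(o)-\pi_y(o)|.$$
With $\tilde O(1)$ solves and $\tilde O(1)$ time per pair, we can w.h.p. label pairs so that short pairs have $\rho\le\gamma$ and long pairs have $\rho\ge\gamma/2$.

This is Indyk's sketch [13]. Apply $\Pi$ to $(\sigma_oc_o)_o$, with independent standard Cauchy variables $c_o$. The difference of entries $z$ and $y$ is Cauchy with scale $\rho(z,y)$. Take the median absolute value over repetitions.

**Fact C (Expander decomposition [18]).** The edges of a simple graph on at most $n$ nodes can w.h.p. be partitioned, in nearly linear time, into pieces $(V_i,E_i)$ with $\sum_i|V_i|=O(n\log n)$ and
$$\mathrm{Var}_{\nu_i}(u)\le K_0\sum_{\{z,y\}\in E_i}(u_z-u_y)^2\quad\text{for all }u.$$
Here $\nu_i$ is the degree vector of the piece and $1\le K_0=O(\log^6n)$.

To obtain this form, apply [18] repeatedly with conductance $\Theta(1/\log^3n)$, halving the uncovered edges each time, and use Cheeger's inequality. The power method tests the inequality up to a constant, so repetition lowers the failure probability.

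## 3 FROM SPECTRAL ERROR TO TOTAL VARIATION

### 3.1 Preliminaries

Fix a chain and a positive row vector $\mu$ such that $s=\mu-\mu P$ is positive. Define the *flow* and its *energy* by
$$f(z,y)=\mu_zP(z,y),\qquad \mathcal E_f(u)=\sum_{z,y}f(z,y)(u_z-u_y)^2 .$$
Let $\Lambda\ge1$ satisfy $\Lambda\ge\ln(\sum_zs_z/\min_zs_z)$. The *density* of a source $x$ is $g_z=N(x,z)/\mu_z$. Products and roots of vectors are taken entrywise.

**Lemma 1 (Energy Bound).** *The density of $x$ satisfies $g\le1/s_x$ and $\mathcal E_f(\sqrt g)\le\Lambda$.*

*Proof.* The first claim follows from $\mu=sN$. Let $g^\circ=\mathbf 1_x/s_x$. Since $N=I+NP$,
$$\mu_yg_y=s_yg^\circ_y+\sum_zf(z,y)g_z,\qquad \mu_y=s_y+\sum_zf(z,y).$$
For $\Phi(a)=a\ln a$, the inequality $\ln t\ge1-1/t$ at $t=\sqrt{a/b}$ gives
$$\Phi(a)-\Phi(b)-\Phi'(b)(a-b)\ge(\sqrt a-\sqrt b)^2 .$$
Apply this with $b=g_y$ to each term of the weighted average. The linear terms cancel, so
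$$\sum_zf(z,y)(\sqrt{g_z}-\sqrt{g_y})^2\le s_y\Phi(g_y^\circ)+\sum_zf(z,y)\Phi(g_z)-\mu_y\Phi(g_y).$$
If $g_y=0$, both sides vanish.

Put $r_z=\mu_z-\sum_yf(z,y)$. Then $\sum_z r_z=\sum_z s_z$ and $\sum_zr_zg_z=1$. Summing over $y$ and using Jensen's inequality,
$$\mathcal E_f(\sqrt g)\le\ln\frac1{s_x}+\sum_zr_zg_z\ln\frac1{g_z}\le\ln\frac{\sum_zs_z}{s_x}.\qquad\square$$

### 3.2 The Transfer Theorem

**Key Intuition.** On each piece of the graph, write $\sqrt g=c+\xi$ with $c$ constant, so that $g=c^2+2c\xi+\xi^2$. Exact degrees cancel the first term. A spectral bound controls the second. The third has small total weight by Lemma 1, so a row-by-row bound controls it.

**Theorem 2 (Transfer Theorem).** *Let $\tilde f=f+\sum_i\Delta_i$ be nonnegative, where each $\Delta_i$ has zero row and column sums. Suppose that weights $\nu_i$ and numbers $K\ge1$, $\gamma>0$ satisfy:*

- *(a) $\sum_i\mathrm{Var}_{\nu_i}(u)\le K\mathcal E_f(u)$ for all $u$;*
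- *(b) $|u^\top\Delta_iv|\le\gamma\|u\|_{\nu_i}\|v\|_{\nu_i}$ for all $u,v$;*
- *(c) $|(\Delta_iv)_z|\le3\nu_i(z)$ for all $z$ and all $v\in[0,1]^V$;*
- *(d) $|(\Delta_i\Pi w)_z|\le\gamma\nu_i(z)$ for all $z$ and all $w\in[0,1]^O$.*

*Then the chain with $\tilde P(z,y)=\tilde f(z,y)/\mu_z$ and the same $R$ satisfies $\mathrm{TV}(\tilde\pi_x,\pi_x)\le44\gamma K^2\Lambda$ for every $x$.*

*Proof.* We may assume $\gamma K\le1/16$, since otherwise the bound exceeds 1. Write $\Delta=\sum_i\Delta_i$. Constants may be subtracted from $u$ and $v$ in (b). Hence
$$\mathcal E_{\tilde f}(u)=\mathcal E_f(u)-2u^\top\Delta u\ge(1-2\gamma K)\mathcal E_f(u)\ge\tfrac12\mathcal E_f(u).$$
The new chain has the same $\mu$ and $s$. It is absorbing because $\mu\tilde P<\mu$. Let $g$ be the density of $x$ *in the new chain*, and let $h=\sqrt g$. Lemma 1 gives $\mathcal E_f(h)\le2\Lambda$.

For $v\in[0,1]^V$, define
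$$D(v)=g^\top\Delta v=(\tilde N(\tilde P-P)v)_x,\qquad Q(v)=\sum_{z,y}f(z,y)g_z(v_y-v_z)^2 .$$
Suppose $|(\Delta_iv)_z|\le\vartheta\nu_i(z)$ for all $i$ and $z$. Fix $i$ and write $h=c+\xi$ with $\|\xi\|_{\nu_i}^2=\mathrm{Var}_{\nu_i}(h)$. Since $cv=hv-\xi v$,
$$g^\top\Delta_iv=2\xi^\top\Delta_i(hv)-2\xi^\top\Delta_i(\xi v)+\sum_z\xi_z^2(\Delta_iv)_z .$$
By (b), the absolute value is at most $(3\gamma+\vartheta)\mathrm{Var}_{\nu_i}(h)+\gamma\mathrm{Var}_{\nu_i}(hv)$.

The identity $h_yv_y-h_zv_z=h_z(v_y-v_z)+v_y(h_y-h_z)$ gives $\mathcal E_f(hv)\le2Q(v)+2\mathcal E_f(h)$. Summing over $i$ with (a), we get
$$|D(v)|\le(10\gamma+2\vartheta)K\Lambda+2\gamma KQ(v).\tag{1}$$

Now fix $w\in[0,1]^O$ and put $\psi=\Pi w$. Since $\psi=P\psi+Rw$, the variance of one step gives
$$\sum_yP(z,y)(\psi_y-\psi_z)^2\le(P\psi^2+Rw^2-\psi^2)_z .$$
Multiply by $\tilde N(x,z)$ and sum over $z$:
$$Q(\psi)\le(\tilde\Pi w^2)_x-\psi_x^2-D(\psi^2)\le1+|D(\psi^2)|.$$
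Apply (1) to $\psi^2$ with $\vartheta=3$, and use $Q(\psi^2)\le4Q(\psi)$. This yields
$$Q(\psi)\le1+(10\gamma+6)K\Lambda+8\gamma KQ(\psi),$$
so $Q(\psi)\le16K\Lambda$.

Finally, $(I-\tilde P)(\tilde\Pi w-\psi)=(\tilde P-P)\psi$. Thus $(\tilde\Pi w)_x-\psi_x=D(\psi)$. By (d), we may use (1) with $\vartheta=\gamma$, which gives $|D(\psi)|\le12\gamma K\Lambda+32\gamma K^2\Lambda$. $\square$

### 3.3 Sampling a Piece

We use a version of the sampler of Cohen et al. [8]. Let $F\ge0$ be an $n\times n$ matrix with row sums $a$ and column sums $c$. Each nonzero row and each nonzero column independently draws $q$ of its entries, with replacement and in proportion to $F$. Each draw of $(z,y)$ adds $1/(q/a_z+q/c_y)$ to $\hat F(z,y)$. Then $\mathbb E\hat F=F$.

**Lemma 3.** *Let $0<\gamma\le1$. Each of the following fails with probability at most $4ne^{-q\gamma^2/4}$:*

- *(i) $|u^\top(\hat F-F)v|\le\gamma\|u\|_a\|v\|_c$ for all $u,v$;*
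- *(ii) for one fixed $v\in[0,1]^n$, the entrywise bounds $|(\hat F-F)v|\le\gamma a$ and $|(\hat F-F)^\top v|\le\gamma c$.*

*Proof.* A draw adds at most $\min(a_z,c_y)/q$. Divide entry $(z,y)$ by $\sqrt{a_zc_y}$. Each draw is now a matrix $X$ of norm at most $1/q$. The sum of the matrices $\mathbb EXX^\top$ is diagonal, with entries at most $\sum_yF(z,y)/(qa_z)=1/q$. The same holds for $\mathbb EX^\top X$. The matrix Bernstein inequality [21] gives (i).

For (ii), $(\hat Fv)_z/a_z$ is a sum of independent variables in $[0,1/q]$ with mean at most 1. Apply the scalar Bernstein inequality to each row, and likewise to each column. $\square$

## 4 THE QUAGGA FRAMEWORK

### 4.1 Framework Overview

Let $G$ be a simple unweighted undirected graph without isolated nodes. Write $A$ for its adjacency matrix, $d$ for its degrees, $\mathbf D=\mathrm{diag}(d)$, and $L=\mathbf D-A$. Let $\alpha\le1/2$, and set
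$$\Lambda=2\ln n,\qquad \gamma=\frac{\varepsilon}{750K_0^2\Lambda}.$$

**Algorithm 1: Quagga, with size threshold $b$.**

1. Decompose $G$ by Fact C. Call piece $i$ *large* if $|V_i|>b$, and *small* otherwise. Let $r$ be the number of large pieces.
2. Put $\sigma_o=\sum_{i\text{ small}}\nu_i(o)/d_o$. Label the edges by Fact B, and keep every long edge.
3. In each piece, sample the adjacency matrix $F$ of the short edges with $q=\Theta(\gamma^{-2}(r\ln(2/\gamma)+\ln(n/\delta)))$. Replace $F$ by $(\hat F+\hat F^\top)/2$.

For the analysis, we view PPR as the lazy chain $P=\frac12I+\frac{1-\alpha}2W$, $R=\frac\alpha2I$, with $\mu=2d$. Then
$$f=\mathbf D+(1-\alpha)A,\qquad s=\alpha d,\qquad g_z=\frac{\pi_x(z)}{\alpha d_z}.$$
As $\alpha\le1/2$, Lemma 1 shows that for every source
$$\sum_{\{z,y\}\in E}(\sqrt{g_z}-\sqrt{g_y})^2\le\mathcal E_f(\sqrt g)\le\Lambda.\tag{2}$$

### 4.2 Theoretical Guarantees

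**Lemma 4.** *There are at most $16\alpha\Lambda\gamma^{-2}\sum_o\sigma_od_o$ long edges.*

*Proof.* By reversibility, $\pi_z(o)=\alpha d_og_z$, where $g$ is the density of the source $o$. By Cauchy–Schwarz,
$$\rho(z,y)^2\le4\sum_o\sigma_o\big(\sqrt{\pi_z(o)}-\sqrt{\pi_y(o)}\big)^2 .$$
By (2), the sum of $\rho^2$ over all edges is at most $4\alpha\Lambda\sum_o\sigma_od_o$. Each long edge contributes at least $\gamma^2/4$. $\square$

**Lemma 5.** *Suppose that $r=0$ or $2\sqrt{\alpha K_0\Lambda}\le\gamma$. There is a set $\mathcal N\subset[0,1]^V$ of at most $(1+1/\gamma)^r$ vectors with the following property. For every $w\in[0,1]^V$ we can write $\Pi_\alpha w=\psi^{(1)}+\psi^{(2)}+\psi^{(3)}$, where*
$$|\psi^{(1)}_z-\psi^{(1)}_y|\le\rho(z,y),\qquad\psi^{(2)}\in\mathcal N,\qquad\|\psi^{(3)}\|_\infty\le2\gamma .$$

*Proof.* Take $\psi^{(1)}=\Pi_\alpha(\sigma w)$. Fix a source $x$ with density $g=h^2$. The rest of $(\Pi_\alpha w)_x$ is
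$$\alpha\sum_{i\text{ large}}\sum_z\nu_i(z)g_zw_z .$$
It vanishes if $r=0$, and then we take $\mathcal N=\{0\}$.

Otherwise let $\bar w_i$ and $\bar h_i$ be the $\nu_i$-weighted means of $w$ and $h$. Replace $w_z$ by $\bar w_i$ in each large piece. The change has absolute value
$$\Big|\alpha\sum_{i\text{ large}}\sum_z\nu_i(z)(h_z^2-\bar h_i^2)(w_z-\bar w_i)\Big|\le2\alpha\sum_i\sqrt{\mathrm{Var}_{\nu_i}(h)}\,\|h\|_{\nu_i}\le2\sqrt{\alpha K_0\Lambda}.$$
The last step uses Fact C, (2), and $\sum_i\|h\|_{\nu_i}^2=1/\alpha$.

What remains is $\sum_{i\text{ large}}p_i(x)\bar w_i$, where $p_i(x)=\alpha\|h\|_{\nu_i}^2$. These coefficients do not depend on $w$ and sum to at most 1. Rounding each $\bar w_i$ down to a multiple of $\gamma$ costs at most $\gamma$. Let $\mathcal N$ consist of the resulting functions of $x$. $\square$

**Theorem 6 (Sparsification).** *Let $G$ be a simple undirected graph without isolated nodes, and let $\alpha\le1/2$. W.h.p., Quagga returns a reweighted subgraph $H$ such that*
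$$\mathrm{TV}(\pi_x^G,\pi_x^H)\le\varepsilon$$
*for every source $x$ and every termination probability $\alpha'\le\alpha$. For a suitable $b$, the number of edges is at most*

- *$\tilde O((n+\alpha m)/\varepsilon^2)$ in all cases;*
- *$\tilde O((n+\sqrt\alpha\,n^{3/2})/\varepsilon^2)$ if $\alpha\le\varepsilon^2/(C\log n)^C$, where $C$ is an absolute constant.*

*These two bounds hide no factor depending on $\alpha$. The running time is $\tilde O(m)$ plus $\tilde O(1)$ times the size bound.*

*Proof.* **Size.** For the first bound take $b=n$. Then $r=0$ and $\sum_o\sigma_od_o=2m$.

For the second take $b=\sqrt{n/\alpha}$. The restriction on $\alpha$ gives the hypothesis of Lemma 5. Since $G$ is simple, degrees in a small piece are at most $b$. Hence $\sum_o\sigma_od_o=O(bn\log n)$, while $r=O(n\log n/b)$.

In both cases Lemma 4 counts the long edges, and at most $2q\sum_i|V_i|$ edges are sampled. The size and time bounds follow.

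**Error.** By a union bound, we may assume that Lemma 3(i) holds in every piece. We may also assume that Lemma 3(ii) holds in every piece for all $v\in\mathcal N\cup\{\mathbf 1\}$.

Let $B_i$ be the change in the adjacency matrix of piece $i$. It is symmetric and supported on short edges, and $\sum_y|B_i(z,y)|\le3\nu_i(z)$. We apply Theorem 2 to the lazy chain for $\alpha'$, with
$$\Delta_i=(1-\alpha')(B_i-\mathrm{diag}(B_i\mathbf 1)),\qquad(\Delta_iv)_z=(1-\alpha')\sum_yB_i(z,y)(v_y-v_z).$$
The degrees of $H$ satisfy $|\tilde d-d|\le\gamma d$, so $\tilde f\ge0$. Condition (a) holds with $K=K_0$. Condition (b) holds with parameter $2\gamma$, and (c) follows from the bound on the rows of $B_i$.

For (d), write $\Pi_\alpha=(I+\tau(I-W))^{-1}$ with $\tau=(1-\alpha)/\alpha$, and define $\tau'$ likewise. With $p=\tau/\tau'\le1$,
$$\Pi_{\alpha'}=\sum_{j\ge1}p(1-p)^{j-1}\Pi_\alpha^j .$$
So each $\Pi_{\alpha'}w'$ with $w'\in[0,1]^V$ equals $\Pi_\alpha w$ for some $w\in[0,1]^V$. The three parts in Lemma 5 contribute at most $3\gamma\nu_i(z)$, $2\gamma\nu_i(z)$, and $12\gamma\nu_i(z)$. Thus (d) holds with parameter $17\gamma$.

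Let $\tilde L$ be the Laplacian of $H$. The perturbed chain has outcome matrix $\Pi^\circ=(\alpha'\mathbf D+(1-\alpha')\tilde L)^{-1}\alpha'\mathbf D$. By Theorem 2, its rows have error at most $748\gamma K_0^2\Lambda$.

The PPR matrix $\Pi^H$ is given by the same formula with $\tilde d$ in place of $d$. Therefore
$$\Pi^H-\Pi^\circ=\Pi^\circ\,\mathrm{diag}(\tilde d/d-1)\,(I-\Pi^H).$$
This adds at most $\gamma$ in total variation, so the total error is at most $\varepsilon$. $\square$

**Implication of Theorem 6.** Fix the accuracy. Once the mean walk length exceeds a certain polylogarithm, $\tilde O(n^{3/2})$ edges suffice however dense the graph is. Once it exceeds the average degree, $\tilde O(n)$ edges suffice.

### 4.3 Heat Kernels

**Corollary 7.** *Let $G$ be as in Theorem 6, and let $T\ge(C'\varepsilon^{-1}\log n)^{C'}$ for an absolute constant $C'$. Some reweighted subgraph with*
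$$\big(n+\min\{m/T,\;n^{3/2}/\sqrt T\}\big)\,\mathrm{poly}(\varepsilon^{-1}\log n)$$
*edges preserves every row of $H_t=e^{-t(I-W)}$ within total variation $\varepsilon$, for all $t\ge T$.*

*Proof.* We first show that $H_t$ varies slowly in $t$. Consider any undirected graph with edge weights $a_{zy}$. Fix $x$ and $w\in[0,1]^V$. Put $g_u=H_u(x,\cdot)/d$ and $\psi_u=H_{t-u}w$. Write $\nabla$ for the difference across an edge. For every $u\in[0,t]$,
$$-\tfrac{d}{dt}(H_tw)_x=\sum_{\text{edges}}a_{zy}\nabla g_u\nabla\psi_u .$$

The quantity $\sum_zd_zg_u(z)\ln g_u(z)$ decreases at rate $\sum a_{zy}\nabla g_u\nabla\ln g_u\ge\sum a_{zy}(\nabla\sqrt{g_u})^2$. Its total decrease is at most $\ln(\sum_zd_z/d_x)$. The quantity $(H_u\psi_u^2)_x\in[0,1]$ increases at rate $\sum a_{zy}(g_u(z)+g_u(y))(\nabla\psi_u)^2$. Integrating over $u$ and using Cauchy–Schwarz gives
$$t\,\big|\tfrac d{dt}(H_tw)_x\big|\le\sqrt{2\ln(\textstyle\sum_zd_z/d_x)} .$$
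This is $O(\sqrt{\log n})$ in both $G$ and its sparsifier.

For $\alpha'=1/(1+t/j)$ we have $\Pi_{\alpha'}^j=\mathbb E H_{t\zeta}$, where $\zeta$ is the mean of $j$ independent unit exponentials. Since $\mathbb E|\ln\zeta|=O(j^{-1/2})$, some $j=O(\varepsilon^{-2}\log n)$ puts each row within $\varepsilon/3$ of that of $H_t$, in both graphs. Apply Theorem 6 with $\alpha=j/T$ and accuracy $\varepsilon/(3j)$. Errors add over the $j$ factors. $\square$

## 5 FROM PPR TO T-PPR

In a directed graph almost all edges may be long. Each walk still crosses few of them, which lets us shorten it.

### 5.1 Shortening Walks

In this section the *length* of a pair is $\mathrm{TV}(\pi_z,\pi_y)$. This is the case $\sigma\equiv1/2$ of Fact B.

**Lemma 8.** *From any state, the expected number of steps of length at least $\gamma/2$ is at most $2\gamma^{-2}\ln|O|$.*

*Proof.* Give each outcome its point mass. Then $\pi_z$ is the mean of $\pi_y$ over the next position $y$. The expected decrease in entropy during one step equals $\mathbb E\,\mathrm{KL}(\pi_y\|\pi_z)$. By Pinsker's inequality this is at least $2\mathbb E\,\mathrm{TV}(\pi_y,\pi_z)^2$. The expected decreases sum to at most $\ln|O|$. $\square$

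**Thinning.** Following [8], define $\mathrm{Thin}(F)$ as follows. Sample $\hat F$ with $q=\tilde O(\gamma^{-2})$ and divide it by $1+\gamma$. By Lemma 3, w.h.p. its row and column sums fall short of $a$ and $c$ by amounts in $[0,2\gamma a]$ and $[0,2\gamma c]$. Restore them by greedily matching row deficits to column deficits. This adds at most one entry per nonzero row or column.

A nonnegative matrix with sums at most $\lambda a$ and $\lambda c$ has bilinear form at most $\lambda\|u\|_a\|v\|_c$, by Cauchy–Schwarz. Hence $\Delta=\mathrm{Thin}(F)-F$ has zero row and column sums and satisfies
$$|u^\top\Delta v|\le4\gamma\|u\|_a\|v\|_c.\tag{3}$$
For $v\in[0,1]^V$ we have $|(\Delta v)_z|\le a_z$. If also $|v_z-v_y|\le6\gamma$ on the support of $F$, then
$$|(\Delta v)_z|\le6\gamma\cdot2a_z+2\gamma a_z=14\gamma a_z.\tag{4}$$

**The algorithm.** We add a failure outcome $\bot$ and write the transition matrix as $M+Z$. The part $M$ is stored explicitly and leads to states. The part $Z$ is stored implicitly and leads to states or outcomes. Initially $M=P$ and $Z=R$. Set
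$$J=\lceil\log_2(1/\alpha)\rceil,\quad\Lambda=\ln(3n),\quad K=1+4K_0,\quad\gamma=\frac{\varepsilon}{620(J+1)K^2\Lambda},\quad\kappa=\frac{\gamma^3}{2\Lambda}.$$

**Algorithm 2: Shortening.** For $j=0,\dots,J$:

1. Split $M=U+B$ into short and long entries, measured in the current chain.
2. Put $Y=Z+(1-\kappa)B$, and add the missing mass $\kappa B\mathbf 1$ to column $\bot$ of $Y$.
3. If $j=0$, set $(M,Z)=(U,Y)$. Otherwise set $(M,Z)=(U^2,(I+U)Y)$, without expanding $U^2$.
4. Compute $\mu$ with $1\le s\le3$ for this chain, and let $F=\mathrm{diag}(\mu)M$. If $j=0$, put $F'=F$. Otherwise put $F'=\sum_v\mathrm{Thin}(F_v)$, where $F_v(z,y)=\mu_zU(z,v)U(v,y)$.
5. Set aside the diagonal of $F'$ and its other entries below $\gamma/n^2$. Group the rest by $\lfloor\log_2F'(z,y)\rfloor$ and by whether $z<y$. Decompose the underlying simple graph of each group by Fact C, and thin each piece.
6. Let $M$ consist of the thinned pieces and the diagonal, divided rowwise by $\mu$. Redirect the small entries to $\bot$, as part of $Z$.

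Step 3 uses the repeated squaring idea of Peng and Spielman [17].

**Theorem 9 (Short Walks).** *Consider an $\alpha$-chain with at most $n$ states, at most $n$ outcomes, and $m$ transitions. In time $\tilde O(m+n/\varepsilon^4)$ we can w.h.p. build a chain with additional states and the same outcomes such that:*

- *it has $m+\tilde O(n/\varepsilon^2)$ transitions;*
- *from every original state, the outcome law is preserved within total variation $\varepsilon$;*
- *from every state, the expected number of steps is $\tilde O(1/\varepsilon^2)$.*

*Proof.* Every step preserves the invariants
$$Z(z,O)\ge\alpha,\qquad Z(z,\bot)\ge\kappa Z(z,V),\tag{5}$$
where a set in the second argument denotes a sum.

**Error.** By Lemma 8 and the coupling bound, step 2 moves each law by at most $\gamma$. The entries of $U$ then have length at most $3\gamma$. Step 3 only merges each $U$-step with the following step, so it preserves the laws. All entries of $F$ therefore have length at most $6\gamma$. The same holds for $F'$, because thinning a nonnegative rank-one matrix does not enlarge its support.

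Apply Theorem 2 to the chain after step 3. Use one $\Delta_i$ for each call to Thin, with $\nu_i=a+c$. By (3) and (4), conditions (b)–(d) hold with parameter $14\gamma$.

For (a), consider first a rank-one piece $F_v$. If $\bar u$ is the $a$-weighted mean of $u$, then
$$\mathcal E_{F_v}(u)=\|u-\bar u\|_a^2+\|u-\bar u\|_c^2\ge\mathrm{Var}_{a+c}(u).$$
So these pieces contribute at most $\mathcal E_f(u)$. By (3), also $\mathcal E_{F'}\le(1+8\gamma)\mathcal E_F\le2\mathcal E_f$. Weights within a group differ by a factor of at most 2. Hence the pieces of step 5 contribute at most $2K_0\mathcal E_{F'}(u)\le4K_0\mathcal E_f(u)$. This proves (a).

Thinning thus costs at most $616\gamma K^2\Lambda$. The small entries have total flow at most $\gamma$, and densities are at most 1 by Lemma 1. Redirecting them costs at most $\gamma$. The error over all rounds is at most $\varepsilon$.

**Number of steps.** Thinning preserves row sums. The final $M$ therefore has row sums at most $(1-\alpha)^{2^J}\le1/2$, so $Z$ has row sums at least $1/2$. The final chain reaches $\bot$ with probability at most $\varepsilon$. By (5),
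$$\sum_zN(x,z)\le2\sum_zN(x,z)\big(Z(z,V)+Z(z,O\cup\{\bot\})\big)\le2(\varepsilon/\kappa+1)=\tilde O(\varepsilon^{-2}).$$
At the end we identify $\bot$ with an arbitrary outcome, which does not increase the error.

**Size.** For each row of each version of $Y$ and $Z$, create a state that samples the normalized row. A row of $Y$ mixes one earlier row of $Z$, entries of $B$, and $\bot$. Row $z$ of the next $Z$ mixes row $z$ of $Y$, the outcome $\bot$, and, when $j\ge1$, the rows of $Y$ at the $U$-neighbors of $z$. Thus one step of $M+Z$ takes $O(J+1)$ explicit steps.

The matrix $R$ and the first $B$ have at most $m$ entries together. Since $\mu\le3n/\alpha$, step 5 has $\tilde O(1)$ groups. After every round, $M$ therefore has $\tilde O(n/\varepsilon^2)$ entries. This gives the size bound.

**Time.** We apply Facts A and B to these explicit chains, with one extra layer of states for $U^2$. Their absorption times are $O((J+1)/\alpha)$. In step 4, it suffices to compute $\mu$ as $2\cdot\mathbf 1^\top N$ with entrywise error $1/(n+1)$. Rank-one pieces can be sampled without expanding them, at total cost $\tilde O(q\cdot\mathrm{nnz}(U))=\tilde O(n/\varepsilon^4)$. All other work fits within the stated bound. $\square$

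**Implication of Theorem 9.** Linear solvers already propagate a given feature vector quickly, but they use signed coefficients and process the whole graph. The output here is a random walk, so it can be run from a single node.

### 5.2 Static PPR as T-PPR

**Theorem 10.** *Take any weighted directed graph as in Definition 1, and any $\alpha\in(0,1)$. There is a directed stream of $\tilde O(m/\varepsilon^2+n/\varepsilon^4)$ interactions, on the original nodes and auxiliary nodes, with the following property. Use T-PPR with $\beta=1/2$ and a suitable termination probability $\alpha'$, where $1/\alpha'=\tilde O(\varepsilon^{-2})$. Each $x$ has a copy whose T-PPR at the end of the stream, summed over timestamps, is within total variation $\varepsilon$ of $\pi_x$.*

*Proof.* Apply Theorem 9, and let $T$ bound the expected number of steps from every state. A walk survives $2T\lceil\log_2(1/\varepsilon)\rceil$ steps with probability at most $\varepsilon$. Unroll the chain for that many layers and send survivors to any outcome. Replace each choice by a balanced binary tree. This gives an acyclic graph of depth $T'=\tilde O(\varepsilon^{-2})$ and of the stated size. Its sinks are the original nodes.

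Give every other node $\ell=\lceil\log_2(T'/\varepsilon)\rceil+1$ interactions, each directed to one of its two children. The $i$-th most recent has probability $2^{\ell-i}/(2^\ell-1)$. Binary expansion therefore realizes each choice within $\varepsilon/T'$. Issue the interactions of children before those of their parents, so that a walk always sees all of them. Set $\alpha'=\varepsilon/T'$.

At the start of the stream, give each sink $\lceil2/(\alpha'\varepsilon)\rceil$ self-interactions. Each step at a sink uses up at most two of them in expectation. By Markov's inequality, the walk runs out with probability at most $\varepsilon$.

Shortening, truncation, rounding, early stopping, and running out each cost at most $\varepsilon$. Replace $\varepsilon$ by $\varepsilon/5$. $\square$

### 5.3 Sampling Indexes

**Corollary 11.** *The following indexes w.h.p. return any number of independent samples, each in $\tilde O(\varepsilon^{-2})$ expected time. For every source, the sampled law is within total variation $\varepsilon$ of the true law.*

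- *(i) For PPR on a weighted directed graph: space $O(m)+\tilde O(n/\varepsilon^2)$ and preprocessing time $\tilde O(m+n/\varepsilon^4)$.*
- *(ii) For T-PPR on a stream of at most $m$ interactions, queried at any past or present time: space $\tilde O(m/\varepsilon^2)$ and amortized update time $\tilde O(\varepsilon^{-4})$. Here $\tilde O$ hides only powers of $\log(m/(\varepsilon\delta))$, for any given $\alpha$ and $\beta$.*

*Proof.* Part (i) follows from Theorem 9.

For (ii), we use the recurrence behind the decomposition theorem of [16]. Give each interaction $(i,j,\tau)$ a selection state and an arrival state. Suppose it is the $c$-th interaction of $i$. Its selection state moves to its arrival state with probability $\beta/(\beta+\dots+\beta^c)$. Otherwise it moves to the previous selection state of $i$.

The arrival state outputs $(j,\tau)$ with probability $\alpha$. Otherwise it moves to the last selection state of $j$ before $\tau$, or to the dummy outcome if there is none. A query $(i,t)$ begins in the same way, using binary search. This chain generates T-PPR exactly, and its walks have at most $2m$ steps.

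As in the method of Bentley and Saxe [4], keep the stream in consecutive blocks whose sizes are distinct powers of two. Merge and rebuild equal blocks. Within a block, treat exits to earlier blocks as outcomes.

Put $\eta=\varepsilon/(2\log_2m+2)$. In each block, add absorption with probability $\eta/(2m)$ per step and apply Theorem 9 with accuracy $\eta$. A walk enters each block at most once, so its total error is at most $\varepsilon$. Each interaction takes part in $O(\log m)$ builds. $\square$

## 6 LOWER BOUND

**Theorem 12 (Lower Bound).** *Let $n\ge4$, $m\ge n$, and $\alpha\le1/2$. Consider any encoding of simple undirected graphs with at most $n$ nodes and $m$ edges from which all PPR vectors can be recovered within total variation $1/20$. Some graph requires*
$$\Omega\big(n+\min\{\alpha m,\sqrt\alpha\,n^{3/2}\}\big)\text{ bits}.$$

*Proof.* We construct many graphs on a common node set, any two of which differ by more than $1/10$ at some source. Put $k=\lfloor\min\{m/n,\sqrt{n/\alpha}\}\rfloor$. The claimed bound is $\Theta(n+\alpha kn)$.

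Suppose $\alpha k<1000$. Take $\lfloor n/4\rfloor$ groups of four nodes, and choose one of two perfect matchings in each. A node gives its partner mass $(1-\alpha)/(2-\alpha)\ge1/3$. This yields $2^{\lfloor n/4\rfloor}$ separated graphs.

Suppose $\alpha k\ge1000$. Put $c=\lfloor n/(2k)\rfloor$ and $\ell=\lfloor\alpha(k-1)/200\rfloor$. Since $\alpha k^2\le n$, we have
$$ck\ge n/4,\qquad\ell\ge\alpha k/400,\qquad2\ell\le c.$$
Take $c$ disjoint cliques of size $k$, indexed modulo $c$. Add a source $(j,p)$ for each clique $j$ and position $p\in\{1,\dots,k\}$. Each source holds $\ell$ bits. Its $i$-th bit joins it to node $p$ of either clique $j+2i-1$ or clique $j+2i$. The graph has at most $n$ nodes and at most $ck^2\le m$ edges.

Each clique node has at most $2\ell$ neighbors outside its clique. A walk that enters a clique therefore leaves it before stopping with probability at most $2\ell/(\alpha(k-1))\le1/100$.

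By the Gilbert–Varshamov bound, there are $2^{\Omega(ck\ell)}=2^{\Omega(\alpha kn)}$ assignments that pairwise differ in at least a quarter of all bits. For any two, some source $x$ differs in at least $\ell/4$ bits. Consider the cliques that $x$ selects in the first graph but not in the second. They receive mass at least $0.99(1-\alpha)/4>0.12$ in the first graph, and at most $0.01$ in the second. $\square$

**Implication of Theorem 12.** Quagga's weights are rationals with $O(\log(nq))$ bits. For constant $\varepsilon\le1/20$ and $\alpha\le\varepsilon^2/(C\log n)^C$, Theorems 6 and 12 therefore agree up to polylogarithmic factors. In this range, no data structure is substantially smaller than a reweighted subgraph in the worst case.

## 7 RELATED WORK

**Sparsification.** Spectral sparsifiers [19, 20] preserve Laplacian quadratic forms with $\tilde O(n)$ edges. Theorem 12 shows that $\tilde O(n)$ bits cannot in general preserve PPR in total variation. The closest earlier results concern directed graphs. Cohen et al. [8] sparsify Eulerian graphs, and we borrow their combination of expander pieces, sampling, and degree repair. Ahmadinejad et al. [1] sparsify long directed walks, preserving cut probabilities under the stationary distribution. Our guarantees hold from each individual source.

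**Entropy methods.** Controlling diffusion by entropy is classical. Benjamini, Duminil-Copin, Kozma, and Yadin [3] use entropy increments to compare walks started at neighboring nodes. Lemmas 1 and 8 are arguments of this known kind. Their use in Theorem 2 is our contribution. Exploiting simplicity to relate the size of a cluster to its degrees appears in the minimum cut algorithm of Kawarabayashi and Thorup [15].

**PPR and random walk queries.** Local push [2] and stored random walks [11] give entrywise additive guarantees. Jin [14] studies the space needed to simulate one walk in a stream. Biswas, Pyne, and Rubinfeld [5] give local access to long walks without a global index. Cheng et al. [10] sparsify walk polynomials spectrally. For reachability, Hesse [12] showed that a nearly linear number of added shortcut edges can leave the diameter polynomial, in contrast to Theorem 9. Zebra's single-scan algorithm [16] answers current top-$k$ queries, with an entrywise error bound that grows as $1/(\alpha(1-\beta))$. Corollary 11 has no such dependence and covers past times, but its space grows with the stream.

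## 8 CONCLUSION

We proved a transfer theorem from piecewise spectral error to total variation error at every source. For simple undirected graphs, small constant error, and polylogarithmically small $\alpha$, it identifies the space needed for PPR as $\tilde\Theta(n+\min\{\alpha m,\sqrt\alpha\,n^{3/2}\})$. For directed graphs at fixed accuracy, it shows that cycles and long walks can both be removed at polylogarithmic cost. Two questions remain open: the exact range of $\alpha$ in which the $n^{3/2}$ bound holds, and whether Theorem 9 is possible with polylogarithmic dependence on $1/\varepsilon$.
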